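# The Worst-Case Number of EM Cycles in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many cycles the EM algorithm of Ray and Page (2001) for linear multiple instance regression can take, in exact arithmetic and with ties broken by fixed rules. For $n$ bags of at most $m\ge2$ instances in dimension $d<n$, we (1) construct data sets on which it takes at least $(nm/(6d))^d$ cycles, and (2) prove that it never takes more than $(50nm\lceil\log_2m\rceil^2/d)^d$. The lower bound holds with probability arbitrarily close to one when the initial hyperplane is drawn from a density fixed in advance. With $d$ bags of $m$ instances and one bag of a single instance, the algorithm can be made to try all $m^d$ ways of choosing one instance per bag.

## 1. Introduction

In multiple instance regression, a real valued label is attached to a bag of attribute vectors, and the learner is not told which vector produced it. A molecule, for example, has one measured activity but many conformations. Ray and Page (2001) proposed to look for the hyperplane that best fits one instance from each bag. They showed that this is NP-hard, and offered an EM algorithm as an alternative to trying every choice of instances. The algorithm picks the instance of each bag that best fits the current hyperplane, regresses on those instances, and repeats.

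A single cycle is cheap, so the cost of the algorithm depends on how many cycles it takes. Ray and Page proved that this number is finite, because no choice of instances can recur while the error is falling. Their experiments suggested much more. The number of cycles seemed to grow no faster than linearly in the number of bags, and to stay bounded as the dimension or the bag size grew.

We ask two questions. The first is whether any of these three observations holds for all data sets. None does. Two attributes suffice for quadratic growth in the number of bags, and with $d+1$ bags the algorithm can reproduce the entire brute force search. Random restarts from a fixed density do not avoid this. After rescaling the data, neither do locally quadratic error measures or likelihood weights with a fixed variance.

The second question is how far the finiteness guarantee can be improved. We show that the worst case is $(nm/d)^d$, up to a constant and a factor $\log^2m$ inside the parentheses, for all $n>d$ and $m\ge2$.

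## 2. Task Definition

There are $n$ **bags**. Bag $i$ has a label $y_i$ and between $1$ and $m$ **instances**, which are row vectors $X_{ij}\in\mathbb R^d$. A hypothesis is a hyperplane $Y=Xb$ with $b\in\mathbb R^d$. (Section 4.4 treats a separate intercept.) The **residual** of an instance is $r_{ij}(b)=y_i-X_{ij}b$. A **selection** $\sigma$ names one instance $\sigma(i)$ of each bag. We write

$$Q_\sigma(b)=\sum_{i=1}^n r_{i\sigma(i)}(b)^2,\qquad F(b)=\min_\sigma Q_\sigma(b).$$

The best fit hyperplane minimizes $F$. Figure 1 shows one run of the algorithm of Ray and Page. Their full procedure makes several runs from random initial hyperplanes.

> **Input:** the bags and an initial hyperplane $b_0$.
>
> **For** $t=1,2,\dots$
>
> 1. (E step) Let $\sigma_t$ take from each bag the instance with least $|r_{ij}(b_{t-1})|$. The error of this cycle is $F(b_{t-1})$.
> 2. **If** $t\ge2$ and $F(b_{t-1})\ge F(b_{t-2})$, **stop**.
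> 3. (M step) Let $b_t$ minimize $Q_{\sigma_t}$.

*Figure 1.* One run of the algorithm. Each value of $t$ is a **cycle**.

Arithmetic is exact. Ties in the E step go to the lowest index. If the M step has several solutions, one is chosen by a rule that depends only on $\sigma_t$. Our lower bounds do not depend on either rule. Let $\mathrm{Cyc}(n,m,d)$ be the largest number of cycles in a run.

To describe random restarts, let $0<\eta<1$ and put

$$K_\eta=\{b\in\mathbb R^d:\ |b^{(1)}|\ge\eta,\ \|b\|\le1/\eta\},$$

where $b^{(1)}$ is the first coordinate. Under any fixed density, the probability of $K_\eta$ tends to one as $\eta\to0$.

**Theorem 1** *Let $d\ge1$, $m\ge2$ and $0<\eta<1$. Let $q\ge1$ be odd, and put $N=q(m-1)+1$. There is a data set in dimension $d$, with $qd$ bags of $m$ instances and one bag of one instance, on which every run started in $K_\eta$ makes $N^d$ distinct selections.*

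*For $q=1$ these are all the $m^d$ selections of the data set, and its entries can be taken to be rationals with $\mathrm{poly}(d,\log m,\log(1/\eta))$ bits.*

**Theorem 2** *For $n\ge d\ge1$ and $m\ge2$,*
$$\mathrm{Cyc}(n,m,d)\le\left(\frac{50\,nm\lceil\log_2m\rceil^2}{d}\right)^d.$$
*For fixed $d$, we also have $\mathrm{Cyc}(n,m,d)=O((nm\log m)^d)$.*

**Corollary 3** *For $n>d\ge1$ and $m\ge2$,*
$$\frac{nm}{6d}\ \le\ \mathrm{Cyc}(n,m,d)^{1/d}\ \le\ \frac{50\,nm\lceil\log_2m\rceil^2}{d}.$$
*In particular, $\mathrm{Cyc}(n,m,d)=\Theta(n^d)$ for fixed $d$ and $m$.*

*Proof.* Take the largest odd $q$ with $qd+1\le n$, and pad the data set of Theorem 1 with bags that have label zero and one zero instance. Since $n\le(q+2)d\le3qd$, we get $N\ge qm/2\ge nm/(6d)$. The upper bound is Theorem 2. ∎

We prove Theorem 2 in Section 3 and Theorem 1 in Section 4. Both proofs use a slightly more general object than a data set. A **system** is a collection of bags of arbitrary affine functions, which we still call residuals. Selections and the functions $Q_\sigma$ are defined as before. A data set is a system in which the residuals of each bag agree at the origin, their common value being the label. A point **strictly selects** $\sigma$ if, in every bag, $\sigma(i)$ is the only instance of least absolute residual at that point.

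## 3. Convergence of the Algorithm

Every completed cycle satisfies

$$F(b_t)\le Q_{\sigma_t}(b_t)\le Q_{\sigma_t}(b_{t-1})=F(b_{t-1}).\tag{1}$$

Suppose $\sigma_t=\sigma_s$ with $s<t$, and the run does not stop in cycle $t$. Then $b_t=b_s$, so $F(b_t)\ge F(b_{t-1})$ and the run stops in cycle $t+1$. A run with $S$ distinct selections therefore has at most $S+2$ cycles, and it suffices to bound $S$.

The hyperplanes $r_{ij}=\pm r_{ij'}$ determine the selection. There are about $nm^2$ of them, so counting their cells would give the exponent $2d$ for $m$. We need a finer count.

Call a point **regular** if it strictly selects some selection and no residual vanishes there. Its **pattern** is that selection together with the signs of all residuals. The regular points with a given pattern form an open convex set, the **region** of the pattern. Let $P_d(n,m)$ be the largest number of patterns of a system on $\mathbb R^d$ with $n$ bags of at most $m$ instances. Put $G_d(m)=P_d(d,m)$ for $d\ge1$, and $G_0(m)=1$.

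We first note that $S\le P_d(n,m)$. Replace each $r_{ij}$, $j\ge1$, by $(1+j\theta)r_{ij}+j\theta^2$. For small $\theta>0$, each of the finitely many hyperplanes of the run becomes a regular point. Strict comparisons are preserved and ties are resolved toward the lowest index, so its selection is unchanged.

**Lemma 4** *For $n\ge d\ge0$, we have $P_d(n,m)\le\binom ndG_d(m)$.*

*Proof.* The case $d=0$ is trivial. Otherwise fix one witness point for each pattern of the system. For each bag $i$ and each pattern $\pi$ of that bag alone, let $C_{i,\pi}$ be the convex hull of the witnesses in the region of $\pi$. For fixed $i$, these compact sets are pairwise disjoint.

Given a pattern $(\pi_1,\dots,\pi_n)$ of the system, let $x$ be the lexicographically least point of $\bigcap_iC_{i,\pi_i}$. The points lexicographically smaller than $x$ form a convex set $H$ that misses this intersection. By Helly's theorem, some $d+1$ of the sets $H,C_{1,\pi_1},\dots,C_{n,\pi_n}$ have empty intersection. One of them is $H$, since the others all contain $x$.

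Hence there is a set $I$ of $d$ bags such that $x$ is the least point of $\bigcap_{i\in I}C_{i,\pi_i}$. The set $I$ and the pattern of its bags determine $x$. By disjointness, $x$ determines every $\pi_i$. ∎

The next lemma is a standard fact about arrangements.

**Lemma 5** *Let $K$ be an open convex subset of an affine space, and let $f_1,\dots,f_s$ be affine functions. Call $J\subseteq\{1,\dots,s\}$ admissible if the linear parts of the $f_j$, $j\in J$, are independent and their common zero set meets $K$. Then the number of sign vectors in $\{+,-\}^s$ attained on $K$ is at most the number of admissible sets.*

*Proof.* We use induction on $s$, the case $s=0$ being clear. By induction, the sign vectors of $f_1,\dots,f_{s-1}$ number at most the admissible sets that omit $s$. If such a vector extends in both ways, then $f_s$ is not constant, and by convexity the vector is attained on $K\cap\{f_s=0\}$. By induction within that hyperplane, these vectors number at most the admissible sets that contain $s$. ∎

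**Lemma 6** *For $d,m\ge1$,*
$$G_d(2m)\le2^d\sum_{k=0}^d\binom{dm}{k}\binom dk\,G_{d-k}(m).$$

*Proof.* Split each of the $d$ bags into two parts of size at most $m$. Classify patterns by which part of each bag contains the selected instance. There are at most $2^d$ classes, and we fix one. Its parts form a subsystem. A pattern in the class is determined by a pattern of the subsystem and the signs of the remaining residuals, of which there are at most $dm$.

Apply Lemma 5 to these residuals in each region of the subsystem. The size of the class is then at most the number of pairs consisting of a region and a set $J$ admissible for it. If $|J|=k$, the zero set of $J$ is a flat of dimension $d-k$. Distinct regions that meet this flat give distinct patterns of the subsystem restricted to it. So $J$ occurs in at most $P_{d-k}(d,m)\le\binom dkG_{d-k}(m)$ pairs, by Lemma 4. ∎

*Proof of Theorem 2.* Put $\ell=\lceil\log_2m\rceil$ and $g_d(i)=G_d(2^i)/2^{id}$. Then $g_0(i)=1$ and $g_d(0)\le2^d$. Lemma 6 gives

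$$g_d(i+1)\le\sum_{k=0}^d\frac{d^k}{k!}\binom dk\,g_{d-k}(i).\tag{2}$$

Suppose $g_j(i)\le A_i^j$ for all $j$. Since $d^k/k!\le\ell^ke^{d/\ell}$, inequality (2) gives $g_d(i+1)\le e^{d/\ell}(A_i+\ell)^d$ for all $d$. We may therefore take $A_0=2$ and $A_{i+1}=e^{1/\ell}(A_i+\ell)$, which yields $A_\ell\le e(2+\ell^2)\le3e\ell^2$. As $m\le2^\ell<2m$,

$$P_d(n,m)\le\left(\frac{en}{d}\right)^d(2m\cdot3e\ell^2)^d\le\left(\frac{45\,nm\ell^2}{d}\right)^d.$$

Replacing 45 by 50 absorbs the two extra cycles.

For fixed $d$, the term $k=0$ of (2) is $g_d(i)$, and the other terms involve smaller dimensions. Induction on $d$ gives $g_d(i)=O((i+1)^d)$, and the second bound follows from Lemma 4. ∎

The same count bounds the cost of finding the best fit hyperplane exactly. Discard any bag with an identically zero residual, and within each bag discard residuals that repeat another up to sign. Regular points are then dense, for the system and for all its subsystems. Now insert the instances one at a time. Each pattern has at most four candidate extensions, and each candidate is tested by linear programming. A minimizer of $F$ lies in the closure of some final region, so one regression per final pattern finds the optimum. Thus, up to the gap in Corollary 3, the EM algorithm can need as many regressions as an exact method.

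## 4. Slow Data Sets

We make the algorithm count through $d$ digits in base $N$, in reflected Gray code order. We first build a system that does this, and then convert it into a data set.

### 4.1 Setup

A **strict run** of a system is a list of distinct selections $\sigma_1,\dots,\sigma_T$ such that each $Q_{\sigma_t}$ is strictly convex and its minimizer strictly selects $\sigma_{\min(t+1,T)}$.

If the first E step gives $\sigma_1$, the algorithm goes through the whole list. It cannot stop early, because the first inequality in (1) is strict for $t<T$. Also, the minimizer of a strictly convex quadratic depends continuously on its coefficients. A strict run therefore survives every sufficiently small change to the system.

Write $q=2h+1$ and $c=(N-1)/2$. One digit is represented by the $qm$ functions

$$\rho_s(u,g)=u-s-(-1)^{s+h}qg,\qquad s=-h,\dots,N-1+h.$$

Group them into $q$ bags of size $m$ according to $s\bmod q$. For $a\in\{0,\dots,N-1\}$, the **window** $W_a=\{a-h,\dots,a+h\}$ contains one member of each bag. It represents the digit value $a$.

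**Lemma 7** *(a) If $|g|<1/2$ and $u\notin\mathbb Z+\frac12$, then $(u,g)$ strictly selects $W_a$, where $a$ is the member of $\{0,\dots,N-1\}$ nearest to $u$.*

*(b) Up to an additive constant,*
$$\frac1q\sum_{s\in W_a}\rho_s(u,g)^2=\big(u-a-(-1)^ag\big)^2+(q^2-1)g^2.$$

*Proof.* (a) The value $|\rho_s|$ is the distance from $u$ to $s+(-1)^{s+h}qg$. These points increase along a bag, because $|g|<1/2$. Since $q$ is odd, consecutive members $s$ and $s+q$ are displaced in opposite directions, so their midpoint is $s+q/2$ for every $g$. Each bag therefore selects the member whose index is nearest to $u$. These members form $W_a$.

(b) Put $s=a+i$ and expand the squares. Over $-h\le i\le h$, we have $\sum i=0$, $\sum(-1)^{i+h}=1$ and $\sum i(-1)^{i+h}=0$. Hence
$$\sum_{s\in W_a}\rho_s^2=q(u-a)^2-2q(-1)^ag(u-a)+q^3g^2+\sum i^2,$$
and we complete the square. ∎

### 4.2 Adding a Dimension

The induction needs a counter that can be pushed in either direction. Consider a system on $\mathbb R^k$ with distinct selections $\sigma_1,\dots,\sigma_T$, where each $Q_{\sigma_t}$ is strictly convex. For a **push** $p\in\{+1,-1\}$, let

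$$x^{t,p}=\arg\min_x\ \big(Q_{\sigma_t}(x)-2p\,x_k\big).$$

Say that $t$ is **final** for $p$ if $t+p\notin\{1,\dots,T\}$. We call the system and its list a **track** if the following hold for all $t$ and $p$.

- If $t$ is not final for $p$, then $x^{t,p}$ strictly selects $\sigma_{t+p}$, and $p(x^{t,p}_k-c)<N/2$.
- If $t$ is final for $p$, then $x^{t,p}$ strictly selects $\sigma_t$, and $p(x^{t,p}_k-c)>N/2$.

So the last coordinate both receives the push and signals when the end of the list has been reached.

**Lemma 8** *For every $d\ge1$ there is a track of length $N^d$ on $\mathbb R^d$. It has $q$ bags at each level $k=1,\dots,d$, with residuals*
$$r_{k,s}(x)=w_k\,\rho_s\big(x_k,\ \varepsilon_k(x_{k-1}-c)\big),\qquad w_k>0,\tag{3}$$
*where the second argument is $0$ for $k=1$. Its first selection takes $W_0$ at every level.*

*Proof.* For $d=1$, take $w_1=q^{-1/2}$ and the list $W_0,\dots,W_{N-1}$. By Lemma 7(b), the minimizer for $W_a$ under push $p$ is $a+p$. By Lemma 7(a), it strictly selects $W_{a+p}$ if that window exists, and $W_a$ otherwise.

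Let $R(a,p)=c-p(a-c)$. This nonnegative integer counts the digit values beyond $a$ in direction $p$. We have $p(a+p-c)-N/2=\frac12-R(a,p)$, which has the required sign.

Now take a track of length $T$ on $\mathbb R^k$. Introduce a new coordinate $u$, and put

$$z=x_k-c,\qquad\delta=\frac{1-\varepsilon N}{2},$$

where $\varepsilon\in(0,1/N)$ will be small. Multiply all old residuals by $\sqrt\varepsilon$, and add $q$ bags with residuals $(q\delta)^{-1/2}\rho_s(u,\varepsilon z)$.

List the $NT$ selections $(W_a,\sigma_t)$ by increasing $a$. Within each value of $a$, let $t$ increase if $a$ is even and decrease if $a$ is odd. Put $p'=(-1)^ap$. A step along this list in direction $p$ changes $t$ to $t+p'$, unless $t$ is final for $p'$. In that case it keeps $t$ and changes $a$ to $a+p$, if that value exists.

Fix $a$, $t$ and $p$. By Lemma 7(b), the function to be minimized is, up to a constant,

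$$\varepsilon Q_{\sigma_t}(x)+\frac1\delta\big(u-a-(-1)^a\varepsilon z\big)^2+\frac{(q^2-1)\varepsilon^2}{\delta}z^2-2pu.$$

This function is strictly convex. Minimizing over $u$ gives

$$u=a+(-1)^a\varepsilon z+p\delta=a+p\left(\tfrac12+\varepsilon D\right),\qquad D=p'z-\tfrac N2.\tag{4}$$

Substitute this value and divide by $\varepsilon$. Up to a constant, $x$ must minimize

$$Q_{\sigma_t}(x)-2p'x_k+\frac{(q^2-1)\varepsilon}{\delta}z^2.\tag{5}$$

The new bags thus pass the push on to the old track, reversed when $a$ is odd.

As $\varepsilon\to0$, the minimizer of (5) tends to $x^{t,p'}$. There are finitely many triples $(a,t,p)$, so one small $\varepsilon$ gives all of the following for every triple:

1. $x$ strictly selects the same old selection as $x^{t,p'}$;
2. $D>0$ if $t$ is final for $p'$, and $D<0$ otherwise;
3. $|\varepsilon z|<1/2$ and $|\varepsilon D|<1/2$.

We now apply (4) and Lemma 7(a). If $t$ is not final for $p'$, the old bags advance to $\sigma_{t+p'}$. The integer nearest to $u$ is $a$, so the new bags keep $W_a$. If $t$ is final for $p'$, the old bags keep $\sigma_t$. The integer nearest to $u$ is then $a+p$, so the new bags advance to $W_{a+p}$ if it exists, and keep $W_a$ otherwise. These are the required steps.

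Finally, (4) gives
$$p(u-c)-\tfrac N2=\varepsilon D-R(a,p).$$
This is positive when $R(a,p)=0$ and $D>0$, which is exactly the final position of the new list for $p$. It is negative otherwise. The form (3) and the first selection are clear from the construction. ∎

Table 1 shows the case $d=m=2$, $q=1$, $\varepsilon=1/6$ and $p=+1$. For digits $(a_1,a_2)$, the function minimized is
$$\tfrac16(x_1-a_1)^2+3\Big(x_2-a_2-\tfrac{(-1)^{a_2}}6\big(x_1-\tfrac12\big)\Big)^2-2x_2.$$

| Digits | Minimizer | Next digits |
|---|---|---|
| $(0,0)$ | $(1,\ 5/12)$ | $(1,0)$ |
| $(1,0)$ | $(2,\ 7/12)$ | $(1,1)$ |
| $(1,1)$ | $(0,\ 17/12)$ | $(0,1)$ |
| $(0,1)$ | $(-1,\ 19/12)$ | $(0,1)$ |

*Table 1.* A track through all four selections of two bags.

### 4.3 Shared Labels and Random Restarts

It remains to supply the push from a bag, to give each bag a single label, and to make the run begin at the start of the track.

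**Lemma 9** *There is a data set with the bag sizes of Theorem 1 and nonzero labels that has a strict run $\sigma_1,\dots,\sigma_T$ with $T=N^d$. Moreover, there is a vector $v\ne0$ such that, in each bag, $\sigma_1(i)$ is the only instance that minimizes $|X_{ij}v|$.*

*Proof.* To the track of Lemma 8, add a bag with the single residual $\lambda-x_d/\lambda$. Its square is $\lambda^2-2x_d+x_d^2/\lambda^2$. As $\lambda\to\infty$, the least squares solution for $\sigma_t$ tends to $x^{t,+1}$. Fix $\lambda$ large enough that the list is a strict run.

Let $o=(M,M^2,\dots,M^d)$. By (3),
$$\kappa_{k,s}:=\frac{w_kM^k}{r_{k,s}(o)}\longrightarrow1\qquad\text{as }M\to\infty.$$
For large $M$, multiplying each $r_{k,s}$ by $\kappa_{k,s}$ therefore preserves the strict run. All residuals at level $k$ now equal $w_kM^k$ at $o$. In the variable $b=x-o$, they have the form $w_kM^k-X_{k,s}b$. The bag with one instance needs no adjustment, and its label $\lambda-M^d/\lambda$ is nonzero for large $M$. We now have a data set.

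Put $v=(c,\dots,c)-o$. Evaluating the residuals at $b=v$ gives
$$X_{k,s}v=w_k\big(M^k+\kappa_{k,s}(s-c)\big).$$
For large $M$, this is positive and strictly increasing in $s$. Its absolute value is least at the first member of each bag, and these members form $W_0$. ∎

**Lemma 10** *Suppose that $v\ne0$ and that, in each bag of a data set, $\sigma_1(i)$ is the only instance that minimizes $|X_{ij}v|$. Then there is an invertible matrix $A$ such that, after every $X_{ij}$ is replaced by $X_{ij}A$, every point of $K_\eta$ strictly selects $\sigma_1$.*

*Proof.* Complete $v$ to a basis with standard basis vectors. Let $A$ have these vectors as columns, with first column $\Lambda v$. On $K_\eta$,
$$\Big|\,|y_i-X_{ij}Ab|-\Lambda|b^{(1)}|\,|X_{ij}v|\,\Big|\le B$$
for a constant $B$ independent of $\Lambda$. Let $\Delta>0$ be the least gap $|X_{ij}v|-|X_{i\sigma_1(i)}v|$ over all $i$ and all $j\ne\sigma_1(i)$. Any $\Lambda>2B/(\eta\Delta)$ works. ∎

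*Proof of Theorem 1.* Apply Lemma 10 to the data set of Lemma 9. An invertible change of variables preserves strict runs, so the first assertion follows. For $q=1$ we have $N=m$, and the run contains every selection.

To bound the size of the numbers for $q=1$, note that the last term of (5) vanishes. No limit is then needed in Lemma 8, and we can use $\varepsilon=1/(2m+2)$ at every level. Indeed, by induction all coordinates of the points $x^{t,p}$ lie in $[-1,m]$, which gives $|\varepsilon z|\le1/4$ and $|\varepsilon D|<1/2$.

The quantity $|D|$ is the distance from $x_k$ to a member of $\mathbb Z+\frac12$. So (4) shows inductively that $x_k$ is at distance at least $\varepsilon^{k-1}/2$ from $\mathbb Z+\frac12$. We also have $\varepsilon^{d-1}\le w_k^2\le4$, and consecutive points in the proof of Lemma 7(a) are at least $1/2$ apart. Hence each selected squared residual beats the others in its bag by at least $m^{-O(d)}$.

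The design matrix of a selection of the track is $\mathrm{diag}(w_k)$ times a bidiagonal matrix with diagonal entries $1$ and off-diagonal entries $\pm\varepsilon$. Its least singular value is thus also at least $m^{-O(d)}$. All coefficients are $O(m)$. It follows from the normal equations that changing the coefficients by at most $\zeta$, and adding $x_d^2/\lambda^2$ with $\lambda^{-2}\le\zeta$, preserves every comparison when $\zeta=m^{-Cd}$ for a large constant $C$. Errors do not accumulate, because each M step depends only on its selection.

We may therefore round the $w_k$ to $O(d\log m)$ bits and take $\lambda$ and $M$ to be integers of size $m^{O(d)}$. The numbers in Lemma 9 then have polynomially many bits. The explicit condition on $\Lambda$ gives the same for Lemma 10. ∎

For $q=1$, starting from a uniformly random selection does not help either. Every selection lies on the run, so the expected number of selections visited is $(m^d+1)/2$.

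### 4.4 Variation in the Data and the Algorithm

One might suspect that the algorithm is slow only when no hyperplane fits the data, or that its late cycles achieve nothing. The next result rules out both.

**Proposition 11** *Let $d\ge2$. If each bag in Theorem 1 is allowed one additional instance, the data can be chosen so that one hyperplane fits all the additional instances exactly, and every run started in $K_\eta$ behaves as follows. The first $N^d$ cycles have positive error and select no additional instance. The next cycle has error zero.*

*Proof.* Start from Lemma 9, and let $b_t$ minimize $Q_{\sigma_t}$. We first arrange that $b_T$ is linearly independent of each one of $v,b_1,\dots,b_{T-1}$.

With the labels and $v$ fixed, each of these conditions says that some $2\times2$ minor is nonzero. The minors are rational functions of the attribute vectors. So it suffices to satisfy each condition for one choice of attribute vectors, since it then holds on a dense open set.

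Given $t<T$, choose $d$ bags such that $\sigma_t$ and $\sigma_T$ differ in the first of them. Let every instance of the $k$th chosen bag be its label times the $k$th unit vector, and let all other instances be zero. In the first chosen bag, halve the instance used by one of the two selections. The two minimizers are then $(1,1,\dots,1)$ and $(2,1,\dots,1)$, in whichever order we wish. They are independent of each other, and at least one is independent of $v$.

An arbitrarily small perturbation therefore achieves all the conditions, and it preserves the conclusions of Lemma 9. Now choose a row vector $U$ with $Ub_T=0$, $Uv\ne0$ and $Ub_t\ne0$ for all $t<T$. Add to bag $i$ the instance
$$X_i^*=y_i\,b_T^{\top}/\|b_T\|^2+\Gamma U.$$
Its residual at $b_T$ is zero. For large $\Gamma$, it is not selected at $b_1,\dots,b_{T-1}$ and does not minimize $|Xv|$ in its bag. Apply Lemma 10.

The first $T$ cycles select $\sigma_1,\dots,\sigma_T$, and the next has error zero. The error of cycle $T$ is $Q_{\sigma_T}(b_{T-1})>Q_{\sigma_T}(b_T)\ge0$. By (1), the earlier errors are positive too. ∎

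Ray and Page mention two modifications of their algorithm: changing the error measure, and weighting instances by likelihood. The lower bound extends to natural versions of both.

**Proposition 12** *Multiply all labels and instances of the data set constructed for Theorem 1 by $\gamma>0$, and start in $K_\eta$.*

*(a) Suppose both steps exactly minimize the error $\phi(|r|)$ in place of $r^2$. Here $\phi$ is continuous and nondecreasing, and $\phi(r)/r^2$ has a finite positive limit at $0$. For small $\gamma$, the algorithm makes the same $N^d$ selections.*

*(b) Suppose the E step gives the instances of each bag weights that sum to one and are proportional to $\exp(-r^2/(2\tau^2))$, with $\tau$ fixed, and the M step is weighted least squares. For large $\gamma$, the heaviest instances in the first $N^d$ iterations form the same $N^d$ selections.*

*Proof.* Let $B_0=K_\eta$. For $1\le t<T$, let $B_t$ be a closed ball about $b_t$ on which $\sigma_{t+1}$ is strictly selected. It suffices to show that a cycle starting in $B_{t-1}$ favors $\sigma_t$, and that its result tends to $b_t$ uniformly. Below, $r$ denotes an unscaled residual.

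(a) Normalize the limit to be $1$. Then $\phi(\gamma|r|)/\gamma^2\to r^2$ uniformly for bounded $r$, so for small $\gamma$ the E step on $B_{t-1}$ gives $\sigma_t$. For some $r_0>0$, we have $\phi(|r|)\ge\frac12\min(|r|,r_0)^2$ for all $r$. Thus, for small $\gamma$, any hyperplane that does as well as $b_t$ on $\sigma_t$ has selected residuals bounded independently of $\gamma$. It lies in a fixed compact set, because $Q_{\sigma_t}$ is strictly convex. The minimizers therefore exist and tend to $b_t$. The argument from (1) again excludes early stopping.

(b) On $B_{t-1}$, the weights tend uniformly to the indicator of $\sigma_t$ as $\gamma\to\infty$. Hence the weighted least squares solution tends uniformly to $b_t$. ∎

Finally, suppose the regression also fits an intercept $\beta$. The upper bound then applies with $d+1$ in place of $d$. For the lower bound, give each of the $n$ bags a twin with negated label and negated instances. If the initial intercept is bounded, the proof of Lemma 10 still gives the first selection $\sigma_1$ in both copies. Whenever the copies make the same selection $\sigma$, the M step minimizes $2Q_\sigma(b)+2n\beta^2$. It sets $\beta=0$, so the copies agree again. We obtain $N^d$ selections with twice as many bags.

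## 5. Related Work

Later theory for multiple instance regression has concentrated on learnability. Chauhan et al. (2024) prove generalization bounds and strengthen the hardness result of Ray and Page to inapproximability. Gupta and Saket (2025) give efficient learning algorithms for random bags. Levien (2026) studies a family of EM iterations on Gaussian instances, which includes the iteration of Figure 1. Hardness of the global optimum does not bound the length of a run, since a run may stop at a poor local optimum. We know of no earlier worst-case lower bound on the number of cycles of this algorithm.

The closest work concerns the iterative closest point (ICP) algorithm, which aligns point sets under translation. For sets of $m$ and $n$ points in fixed dimension $d$, Ezra et al. (2008) bound its iterations by $O(m^dn^d)$ by counting cells in an overlay of Voronoi diagrams. For sets of $n$ points, Arthur and Vassilvitskii (2009) prove a lower bound of $\Omega(n/d)^{d+1}$, using each additional dimension to repeat a lower dimensional run. On the line, ICP is a system in our sense, so their quadratic bound anticipates the case $d=1$, $m=\Theta(n)$ of our lower bound. In higher dimensions, an ICP match contributes a full squared distance, whereas an instance contributes a single square. Their construction therefore does not transfer directly. For $m=n$, the exponent of our lower bound is $2d$.

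For $k$-means, lower bounds progressed from linear (Har-Peled & Sadri, 2005) to superpolynomial (Arthur & Vassilvitskii, 2006) and then exponential (Vattani, 2011). The idea of traversing a path alternately forward and backward as a new coordinate advances comes from Klee and Minty (1972), and was developed by Amenta and Ziegler (1999). What we add is a way to realize it by least squares, with one bag per dimension or with interleaved bags whose instances all contribute to the base of the counter.

Our upper bound uses classical tools. The lexicographic argument in Lemma 4 is the one used for the fractional Helly theorem (Matoušek, 2002, Section 8.1). Lemma 5 is the usual deletion and restriction count (Zaslavsky, 1975). Lemma 6 is in the spirit of the recurrences of Pach and Sharir (1989) and Aronov et al. (1994). Sharp bounds are known for overlays of minimization diagrams of affine functions (Koltun & Sharir, 2009) and for overlays of convex partitions (Goujon et al., 2022). They do not directly give Theorem 2, because the set on which an instance has least *absolute* residual need not be convex.

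## 6. Conclusion and Future Work

We have shown that, for $n>d$, the finite convergence guarantee of Ray and Page can be improved to $(O(nm\log^2m/d))^d$ cycles, and cannot be improved beyond $(\Omega(nm/d))^d$. With $d$ bags of size $m$ and one of size one, the algorithm can be as slow as trying every selection.

Two gaps remain in the worst case. We do not know whether the logarithms in Theorem 2 are needed. We have also bounded the bit length of our data only for $q=1$, although that case already gives a running time superpolynomial in the input size.

Our data sets use bags of very different scales, and they do not contradict the behavior that Ray and Page measured on random data. They do show that any proof of that behavior must use some property of the data. Finding the true growth in $n$ for their generator with correlated Gaussian instances is a natural next problem.

## References

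Amenta, N., & Ziegler, G. M. (1999). Deformed products and maximal shadows of polytopes. *Contemporary Mathematics*, *223*, 57–90.

Aronov, B., Matoušek, J., & Sharir, M. (1994). On the sum of squares of cell complexities in hyperplane arrangements. *Journal of Combinatorial Theory, Series A*, *65*, 311–321.

Arthur, D., & Vassilvitskii, S. (2006). How slow is the k-means method? *Proceedings of the 22nd Annual Symposium on Computational Geometry*.

Arthur, D., & Vassilvitskii, S. (2009). Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. *SIAM Journal on Computing*, *39*, 766–782.

Chauhan, K., Saket, R., Applebaum, L., Badanidiyuru, A., Giri, C., & Raghuveer, A. (2024). Generalization and learnability in multiple instance regression. *Uncertainty in Artificial Intelligence*, PMLR *244*, 603–618.

Ezra, E., Sharir, M., & Efrat, A. (2008). On the performance of the ICP algorithm. *Computational Geometry*, *41*, 77–93.

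Goujon, A., Etemadi, A., & Unser, M. (2022). On the number of regions of piecewise linear neural networks. arXiv:2206.08615.

Gupta, A., & Saket, R. (2025). Learning algorithms for multiple instance regression. *Uncertainty in Artificial Intelligence*, PMLR *286*, 1600–1615.

Har-Peled, S., & Sadri, B. (2005). How fast is the k-means method? *Algorithmica*, *41*, 185–202.

Klee, V., & Minty, G. J. (1972). How good is the simplex algorithm? *Inequalities III*, 159–175. Academic Press.

Koltun, V., & Sharir, M. (2009). On overlays and minimization diagrams. *Discrete & Computational Geometry*, *41*, 385–397.

Levien, E. (2026). EM-based iterations for multiple instance learning on a query-value model. arXiv:2607.17404.

Matoušek, J. (2002). *Lectures on discrete geometry*. Springer.

Pach, J., & Sharir, M. (1989). The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: Combinatorial analysis. *Discrete & Computational Geometry*, *4*, 291–309.

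Ray, S., & Page, D. (2001). Multiple instance regression. *Proceedings of the 18th International Conference on Machine Learning*, 425–432.

Vattani, A. (2011). k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, *45*, 596–616.

Zaslavsky, T. (1975). Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, no. 154.
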